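\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Prob}{Prob}

\title{Finding a latent $k$-simplex: a short proof via Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Bhattacharyya and Kannan on \emph{Learning a Latent Simplex}: their Subset Smoothing algorithm recovers the $k$ vertices of a simplex in $\R^d$ from heavily perturbed data in time $O^*(k\cdot\nnz+k^2d)$. We keep their algorithm, their assumptions and their constants.

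The original analysis bounds the angles between several pairs of subspaces. We work with one $d\times k$ matrix, whose columns are the projections of the estimates found so far and of the vertices still missing. The triangle inequality shows that these columns are well separated, and conditioning a Gaussian on all but one coordinate shows that a random direction isolates one of them. Two features of the proof are:
\begin{itemize}
\item It needs no $\sin\Theta$ theorem, no singular value gap, and no perturbation theory for intersections of subspaces.
\item Changing the value of one parameter improves the dependence on $k$, from $k^9$ to $k^6$ in the hypothesis and from $k^4$ to $k^3$ in the error.
\end{itemize}
\end{abstract}

\section{Introduction}

Many problems in Unsupervised Learning ask for a few hidden vectors that explain a large data set. In a Topic Model these vectors are the topics, in a Mixed Membership Stochastic Block Model they describe the communities, and in Clustering they are the cluster centers. In each case a data point is a very noisy copy of a convex combination of the hidden vectors.

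Bhattacharyya and Kannan \cite{BK} turned this observation into one geometric problem, Learning a Latent Simplex (LLS), and solved it under three deterministic assumptions. Their algorithm takes a few lines to state, but its analysis is long. Our aim is an analysis that is about as easy to follow as the algorithm. For the reductions from the individual models to LLS, see \cite{BK}.

\section{The Latent $k$-simplex problem and Subset Smoothing}

The columns $M_{\cdot,1},\ldots,M_{\cdot,k}$ of an unknown $d\times k$ matrix $\bM$, with $k\ge2$, are the vertices of a simplex $K$. The columns of an unknown $d\times n$ matrix $\bP$ lie in $K$. We observe a perturbed version $\bA$ of $\bP$ and must estimate the vertices. We are also given $k$ and a fraction $\delta$ such that $\delta n$ is a positive integer. Put
\[
\sigma=\frac{\|\bA-\bP\|}{\sqrt n},\qquad \eta=\frac{\sigma}{\sqrt\delta},\qquad \mu=\max_\ell|M_{\cdot,\ell}|.
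\]

\paragraph{Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. $\Null(\ldots)$ is the orthogonal complement of the listed vectors, and $\nnz(\bA)$ is the number of non-zero entries of $\bA$. For a matrix $\bB$, we write $B_{\cdot,S}$ for the average of the columns indexed by $S$.

\medskip
Individual data points may be far from $K$. The Subset Smoothing idea of \cite{BK} is that large averages are not.

\begin{lemma}\label{averages}
For any matrix $\bB$ and any non-empty set $S$ of its columns, $|B_{\cdot,S}|\le\|\bB\|/\sqrt{|S|}$. In particular, $|A_{\cdot,S}-P_{\cdot,S}|\le\eta$ whenever $|S|=\delta n$.
\end{lemma}
\begin{proof}
$B_{\cdot,S}$ is the image under $\bB$ of the vector $\mathbf 1_S/|S|$, whose length is $1/\sqrt{|S|}$.
\end{proof}

\section{Statement of Algorithm}

The following is Algorithm {\bf LKS} of \cite{BK}. It performs $t=O(\log d)$ power iterations, and any $t\ge4\log_2d$ suffices for us.

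\begin{enumerate}
\item Draw a $d\times k$ matrix $\bG$ of independent standard Gaussians and orthonormalize its columns, obtaining a uniformly random orthonormal frame $\bQ$.
\item Repeat $t$ times: replace $\bQ$ by the Gram--Schmidt orthonormalization of $\bA\bA^T\bQ$. Then set $V=\Span(\bQ)$.
\item For $r=0,\ldots,k-1$: draw a uniformly random unit vector $u$ in
\[
U=V\cap\Null(A_{\cdot,R_1},\ldots,A_{\cdot,R_r}),
\]
and let $R_{r+1}$ maximize $|u\cdot A_{\cdot,S}|$ among the sets $S\subseteq[n]$ of size $\delta n$.
\item Output $A_{\cdot,R_1},\ldots,A_{\cdot,R_k}$.
\end{enumerate}

Orthonormalization preserves spans, so $V=\Span\big((\bA\bA^T)^t\bG\big)$ and $\dim V\le k$. We call each pass through step 3 a \emph{stage}.

\section{Main results -- Informal statements}

Suppose that each vertex is far from the span of the others, that each has $\delta n$ latent points near it, and that $\eta$ is small. The theorem of \cite{BK} says that {\bf LKS} then finds every vertex to within $\mathrm{poly}(k)\,\eta$.

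We derive it from a statement about one stage. Scale so that $\mu=1$, and let $h$ be small. If the vertices are within $h$ of $V$ and the earlier estimates have error at most $h$, then the next stage is likely to find a new vertex with error at most $13\eta/h$. So the stages can be chained as soon as $13\eta\le h^2$.

\paragraph{Literature related to the theorem}
The proof in \cite{BK} first bounds the $k$th singular values of $\bM$ and $\bP$ from below. It uses the resulting gap and Wedin's $\sin\Theta$ theorem to compare $V$, the top singular subspace of $\bA$, and $\Span(\bM)$ (their Section 8). It then extends this comparison to intersections with null spaces (their Lemma 10.1), and carries it through to the projections of all pairs of missing vertices (their Lemma 10.2). We need none of these steps.

We know of no later proof that avoids this route. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou \cite{BBKWZ} obtain a faster algorithm under an additional assumption. Like us, they start from a low-rank approximation in spectral norm, but they convert it into a $\sin\Theta$ bound. Bhattacharyya, Kannan and Kumar \cite{BKK} allow a weaker form of separation, with a different algorithm whose number of queries is polynomial in $k$ only for fixed separation. Nadisic, Gillis and Kervazo \cite{NGK} relate {\bf LKS} to Vertex Component Analysis \cite{VCA} and quote the theorem from \cite{BK}.

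\paragraph{Literature related to the proof}
Each of our tools has a precedent, and our contribution is to combine them so that subspace perturbation theory becomes unnecessary. Lemma \ref{averages} and the convexity argument of Lemma \ref{gap} come from \cite{BK}. The power iteration bound inside Lemma \ref{power} follows the standard analysis presented by Halko, Martinsson and Tropp \cite{HMT}. That centers survive projection to the singular subspace is familiar from spectral clustering \cite{KK}, and is used for latent polytopes in \cite{BKK}. Substituting estimates for the extracted columns and perturbing a conditioning bound is a device from the analysis of successive projection methods \cite{GV,G}. Lemma \ref{isolation} adapts the Isolation Lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}, in the ``winner gap'' form of Beier and V\"ocking \cite{BV}. We prove everything we use.

\section{Assumptions and Main results}

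\subsection{Assumptions}

Call a matrix $\bB$ \emph{$\beta$-separated} if each of its columns is at distance at least $\beta$ from the span of the others. For column $\ell$, this says that $|\bB z|\ge\beta$ whenever $z_\ell=1$. By homogeneity,
\begin{equation}\label{sep}
\bB\text{ is $\beta$-separated}\quad\Longleftrightarrow\quad |\bB z|\ge\beta\,\|z\|_\infty\ \text{ for all }z.
\end{equation}
The assumptions of \cite{BK} are as follows.

\begin{assum}[Well-Separatedness]\label{a1}
$\bM$ is $\alpha\mu$-separated, where $\alpha\in(0,1)$.
\end{assum}

\begin{assum}[Proximate Latent Points]\label{a2}
For each $\ell\in[k]$ there is a set $S_\ell\subseteq[n]$ of size $\delta n$ such that $|P_{\cdot,j}-M_{\cdot,\ell}|\le4\eta$ for all $j\in S_\ell$.
\end{assum}

\begin{assum}[Spectrally Bounded Perturbations]\label{a3}
$\eta\le\alpha^3\min_\ell|M_{\cdot,\ell}|/(4500k^9)$.
\end{assum}

Assumption \ref{a1} forces $d\ge k\ge2$. Assumption \ref{a2} and Lemma \ref{averages} give
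\begin{equation}\label{near}
|A_{\cdot,S_\ell}-M_{\cdot,\ell}|\le5\eta\qquad\text{for all }\ell\in[k].
\end{equation}

\subsection{The theorems}

The first statement is the main theorem of \cite{BK} (Theorem 6.1 there). Their success probability is $1-c/\sqrt k$ for an unspecified constant $c$, and we obtain $c=1$.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, {\bf LKS} runs in time $O\big(k(\nnz(\bA)+kd)\log d\big)$. With probability at least $1-1/\sqrt k$, the columns of $\bM$ can be ordered so that
\[
|A_{\cdot,R_\ell}-M_{\cdot,\ell}|\le\frac{150k^4}{\alpha}\,\frac{\sigma}{\sqrt\delta}\qquad\text{for all }\ell\in[k].
\]
\end{theorem}

The same proof gives a better dependence on $k$, which the conclusion of \cite{BK} asks for.

\begin{theorem}\label{better}
Replace Assumption \ref{a3} by the weaker condition $\eta\le\alpha^2\mu/(1300k^6)$. Then Theorem \ref{main} holds with error $(130k^3/\alpha)\,\sigma/\sqrt\delta$ and success probability at least $1-1/\sqrt k-1/d^2$.
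\end{theorem}

Both statements are invariant under a common rescaling of $\bA,\bP,\bM$. \emph{From now on $\mu=1$, and Assumptions \ref{a1} and \ref{a2} are in force.} The two theorems will follow from $k$ applications of the next one.

\begin{theorem}[One stage]\label{stage}
Let $0<h\le\alpha/(4k)$. Let $V$ be a subspace of dimension at most $k$ such that every $M_{\cdot,\ell}$ is within distance $h$ of $V$. Let $I\subsetneq[k]$, and let $a_\ell$, $\ell\in I$, be vectors with $|a_\ell-M_{\cdot,\ell}|\le h$. Draw a uniformly random unit vector $u$ in $U=V\cap\Null(a_\ell:\ell\in I)$, and let $R$ maximize $|u\cdot A_{\cdot,S}|$ among the sets $S$ of size $\delta n$. Then, with probability at least $1-10k^{3/2}h/\alpha$,
\[
|A_{\cdot,R}-M_{\cdot,\ell}|\le13\eta/h\qquad\text{for some }\ell\notin I.
\]
\end{theorem}

\section{Subspace power iteration}

All we need from the power iteration is that $V$ passes near each vertex.

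\begin{lemma}\label{power}
With probability at least $1-1/d^2$, every $M_{\cdot,\ell}$ is within distance $7\eta$ of the subspace $V$ computed by {\bf LKS}.
\end{lemma}
\begin{proof}
Work in an orthonormal eigenbasis of $\bA\bA^T$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d\ge0$. In this basis $\bG$ is still standard Gaussian. Since $\bP$ has rank at most $k$, we have $\lambda_i\le\|\bA-\bP\|^2=\sigma^2n$ for $i>k$.

Let $\bG_1$ consist of the first $k$ rows of $\bG$, and $\bG_2$ of the rest. Row $i$ of $\bG_1^{-1}$ has length $1/\rho_i$, where $\rho_i$ is the distance from column $i$ of $\bG_1$ to the span of the other columns. Each $\rho_i$ is distributed as $|N(0,1)|$, so $\Prob(\rho_i<d^{-4})\le d^{-4}$. Also $E\|\bG_2\|_F^2\le d^2$. By the union bound and Markov's inequality, outside an event of probability at most $kd^{-4}+d^{-3}\le d^{-2}$ we have
\[
\|\bG_1^{-1}\|^2\le kd^8\le d^9\qquad\text{and}\qquad\|\bG_2\|^2\le d^5 .
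\]

Now let $x$ be any unit vector orthogonal to $V$. (If there is none, we are done.) Put $y=(\bA\bA^T)^tx$, and split $y$ into its first $k$ coordinates $y'$ and the rest $y''$. The condition $x\perp V$ says that $\bG_1^Ty'+\bG_2^Ty''=0$, so $|y'|^2\le d^{14}|y''|^2$. By Jensen's inequality,
\[
|x^T\bA|^{4t}=\Big(\sum_i\lambda_ix_i^2\Big)^{2t}\le\sum_i\lambda_i^{2t}x_i^2=|y|^2\le(1+d^{14})\,|y''|^2\le d^{16}(\sigma^2n)^{2t}.
\]
As $d^{16}\le2^{4t}$, we get $|x^T\bA|\le2\sigma\sqrt n$. Lemma \ref{averages}, applied to the one-row matrix $x^T\bA$, gives $|x\cdot A_{\cdot,S_\ell}|\le2\eta$. Hence $|x\cdot M_{\cdot,\ell}|\le7\eta$ by \eqref{near}. The maximum of $|x\cdot M_{\cdot,\ell}|$ over these $x$ is the distance from $M_{\cdot,\ell}$ to $V$.
\end{proof}

\section{Technical Lemmas}

The first lemma involves no noise. It says that among well-separated vectors, a random direction has a clear winner.

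\begin{lemma}[Isolation]\label{isolation}
Let $\beta,\gamma>0$, let $\bN$ be a $\beta$-separated $d\times k$ matrix, and let $I\subsetneq[k]$. Let $u$ be a uniformly random unit vector in $U=\Span(\bN)\cap\Null(N_{\cdot,\ell}:\ell\in I)$. With probability at least $1-\frac52k^{3/2}\gamma/\beta$, there is an $\ell\notin I$ such that
\[
|u\cdot N_{\cdot,\ell'}|\le|u\cdot N_{\cdot,\ell}|-\gamma\qquad\text{for all }\ell'\ne\ell.
\]
\end{lemma}
\begin{proof}
Define the lead of column $\ell$ by $D_\ell(x)=|x\cdot N_{\cdot,\ell}|-\max_{\ell'\ne\ell}|x\cdot N_{\cdot,\ell'}|$. Since $u$ is orthogonal to the columns in $I$, some $\ell\notin I$ has $D_\ell(u)\ge0$. By the union bound, it suffices to show that $\Prob(0\le D_\ell(u)\le\gamma)\le\frac52\sqrt k\,\gamma/\beta$ for each fixed $\ell\notin I$.

Let $v$ be the unit vector along the component of $N_{\cdot,\ell}$ orthogonal to all the other columns. Then $v\in U$ and $v\cdot N_{\cdot,\ell}\ge\beta$. Write $u=g/|g|$ with $g$ a standard Gaussian in $U$, and condition on the component of $g$ orthogonal to $v$. This fixes $g\cdot N_{\cdot,\ell'}$ for all $\ell'\ne\ell$, while $g\cdot N_{\cdot,\ell}$ remains Gaussian with standard deviation at least $\beta$. For $s>0$, the event $0\le D_\ell(g)\le s$ confines $g\cdot N_{\cdot,\ell}$ to two fixed intervals of length $s$, so its probability is at most $2s/(\sqrt{2\pi}\beta)$.

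Finally, $D_\ell(g)=|g|D_\ell(u)$. The length $|g|$ is independent of $u$, and $\Prob(|g|\le\sqrt{2k})\ge\frac12$ by Markov's inequality. Therefore
\[
\Prob\big(0\le D_\ell(u)\le\gamma\big)\le2\Prob\big(0\le D_\ell(g)\le\sqrt{2k}\,\gamma\big)\le\frac{4\sqrt k\,\gamma}{\sqrt\pi\,\beta}\le\frac{5\sqrt k\,\gamma}{2\beta}.\qedhere
\]
\end{proof}

The second lemma says that Subset Smoothing finds a clear winner when there is one.

\begin{lemma}\label{gap}
Let $u$ be a unit vector and $0<h\le1$. Suppose that $|u\cdot M_{\cdot,\ell'}|\le|u\cdot M_{\cdot,\ell}|-h$ for all $\ell'\ne\ell$. If $R$ maximizes $|u\cdot A_{\cdot,S}|$ among the sets $S$ of size $\delta n$, then $|A_{\cdot,R}-M_{\cdot,\ell}|\le13\eta/h$.
\end{lemma}
\begin{proof}
Since $P_{\cdot,R}\in K$, we can write $P_{\cdot,R}=(1-\theta)M_{\cdot,\ell}+\theta q$, where $\theta\in[0,1]$ and $q$ is a convex combination of the other vertices. By \eqref{near}, the choice of $R$ and Lemma \ref{averages},
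\[
|u\cdot M_{\cdot,\ell}|-5\eta\le|u\cdot A_{\cdot,S_\ell}|\le|u\cdot A_{\cdot,R}|\le|u\cdot P_{\cdot,R}|+\eta\le|u\cdot M_{\cdot,\ell}|-\theta h+\eta .
\]
So $\theta\le6\eta/h$, and $|A_{\cdot,R}-M_{\cdot,\ell}|\le\eta+\theta\,|q-M_{\cdot,\ell}|\le\eta+2\theta\le13\eta/h$.
\end{proof}

\section{Proof of Correctness of the Algorithm}

\subsection{Idea of the Proof}

Without noise, $V$ would be $\Span(\bM)$, the estimates would be vertices, and Lemma \ref{isolation} would apply to $\bM$. With noise, the algorithm samples from a slightly different subspace $U$. We do not measure how far $U$ has moved. We move $\bM$ to a nearby matrix $\bN$ for which $U$ is \emph{exactly} the subspace of Lemma \ref{isolation}. It remains to check that $\bN$ is still well separated, which is immediate from \eqref{sep}.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{stage}]
Let $\Pi$ be the orthogonal projection onto $V$, and define $\bN$ by
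\[
N_{\cdot,\ell}=\Pi a_\ell\quad(\ell\in I),\qquad N_{\cdot,\ell}=\Pi M_{\cdot,\ell}\quad(\ell\notin I).
\]
Each $N_{\cdot,\ell}$ is within $h$ of $\Pi M_{\cdot,\ell}$, and hence within $2h$ of $M_{\cdot,\ell}$. So for every $z\in\R^k$,
\[
|\bN z|\ge|\bM z|-2hk\,\|z\|_\infty\ge(\alpha-2hk)\,\|z\|_\infty\ge\tfrac\alpha2\,\|z\|_\infty .
\]
By \eqref{sep}, $\bN$ is $\frac\alpha2$-separated. In particular its $k$ columns are independent, so they span $V$. Since $x\cdot\Pi y=x\cdot y$ for $x\in V$, we have $U=\Span(\bN)\cap\Null(N_{\cdot,\ell}:\ell\in I)$. For the same reason, $u\cdot N_{\cdot,\ell}$ equals $u\cdot M_{\cdot,\ell}$ when $\ell\notin I$, and is within $h$ of it when $\ell\in I$.

Apply Lemma \ref{isolation} with $\beta=\alpha/2$ and $\gamma=2h$. With probability at least $1-10k^{3/2}h/\alpha$, it gives an $\ell\notin I$ such that, for all $\ell'\ne\ell$,
\[
|u\cdot M_{\cdot,\ell'}|\le|u\cdot N_{\cdot,\ell'}|+h\le|u\cdot N_{\cdot,\ell}|-h=|u\cdot M_{\cdot,\ell}|-h .
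\]
Lemma \ref{gap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{better}]
Suppose that $0<h\le\alpha/(4k)$ and $13\eta\le h^2$. By Lemma \ref{power}, except with probability $1/d^2$, all vertices are within $7\eta\le h$ of $V$. Condition on such a $V$ and on the first $r<k$ stages. If these stages have estimated $r$ distinct vertices to within $13\eta/h\le h$, then Theorem \ref{stage} applies to the next stage. Except with probability $10k^{3/2}h/\alpha$, that stage estimates a new vertex to within $13\eta/h$. By induction, {\bf LKS} finds all $k$ vertices with
\[
\text{error at most }\ \frac{13\eta}{h}\qquad\text{and failure probability at most }\ \frac{10k^{5/2}h}{\alpha}+\frac1{d^2}.
\]

For Theorem \ref{main}, take $h=\alpha/(10k^4)$. The condition $13\eta\le h^2$ reads $\eta\le\alpha^2/(1300k^8)$, which follows from Assumption \ref{a3}. The error is at most $130k^4\eta/\alpha$. The failure probability is at most $k^{-3/2}+k^{-2}\le1/\sqrt k$.

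For Theorem \ref{better}, take $h=\alpha/(10k^3)$. The condition reads $\eta\le\alpha^2/(1300k^6)$, the error is at most $130k^3\eta/\alpha$, and the failure probability is at most $1/\sqrt k+1/d^2$.

\medskip\noindent{\bf Time Complexity.}
As in \cite{BK}, we count arithmetic operations and random draws. A power iteration costs $O(k\nnz(\bA))$ for the two matrix products and $O(k^2d)$ for Gram--Schmidt, and there are $O(\log d)$ iterations.

During the stages, maintain an orthonormal basis of $\Span(\Pi A_{\cdot,R_1},\ldots,\Pi A_{\cdot,R_r})$, where $\Pi=\bQ\bQ^T$. The orthogonal complement of this span in $V$ is $U$. So $u$ is obtained by drawing a standard Gaussian in $V$, removing its components along the basis, and normalizing. This and the update of the basis cost $O(kd)$ per stage. The set $R_{r+1}$ indexes either the $\delta n$ largest or the $\delta n$ smallest entries of $u^T\bA$. With linear-time selection, $R_{r+1}$ and $A_{\cdot,R_{r+1}}$ are found in time $O(\nnz(\bA)+d)$.\footnote{This holds even if $\bA$ has zero columns. All but $\delta n$ of them can be ignored, and $\delta n\le2\nnz(\bA)$. Indeed, otherwise take $\ell$ with $|M_{\cdot,\ell}|=1$. The zero columns in $S_\ell$ would form a set $Z$ of size at least $\delta n/2$, and Lemma \ref{averages} would give $1-4\eta\le|P_{\cdot,Z}|=|A_{\cdot,Z}-P_{\cdot,Z}|\le\sqrt2\,\eta$, contradicting $\eta\le1/13$.} The total is $O\big(k(\nnz(\bA)+kd)\log d\big)$.
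\end{proof}

\section{Conclusion}

Theorem \ref{stage} uses only that $V$ has dimension at most $k$ and passes near the vertices, so any method that produces such a subspace may replace the power iteration. We do not claim that the exponents in Theorem \ref{better} are optimal, since the proof still takes union bounds over vertices and over stages. Linear independence of the vertices is essential to our argument, because it supplies the direction $v$ in Lemma \ref{isolation}. It would be interesting to have an equally short analysis, with the same running time, under the weaker separation of \cite{BKK}.

\end{document}
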